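\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\title{Resampling penalization is minimax optimal for selecting among arbitrary models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study resampling penalties for choosing among least-squares estimators on $M$ arbitrary closed models, with no assumption of linearity, convexity, entropy or stability. The noise is Gaussian with unknown covariance, and each of the $n$ design points is observed at least twice. We prove pathwise oracle inequalities with leading constant close to one for the estimator fitted on all the data. When the weights have variance $(\ln M)^{1/3}n^{-2/3}$, the expected regret with respect to the oracle is at most of order $(\ln M/\sqrt n)^{1/3}$. We then show that no selection rule does better, up to an absolute constant, for $n\le M\le e^{\sqrt n}$. Model selection among arbitrary models thus costs $n^{-1/6}$, against $n^{-1/2}$ for linear models, and resampling penalization attains this rate. The same results hold for cross-validation followed by refitting. Classical weights, whose variance does not vanish, can fail with only two models.
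\end{abstract}

\section{Introduction}

A model selection procedure is judged against the oracle, that is, the candidate whose loss is smallest on the data at hand. Penalization would find the oracle if we knew the ideal penalty, the gap between the true and empirical risks of each candidate. Arlot \cite{Arl07} proposed to estimate this gap by reweighting the sample. His definition makes sense for any family of models and uses no information on their geometry. He proved that it yields oracle inequalities with constant almost one for histograms, and left the general case open.

The sharp results obtained since for resampling penalties concern linear models: regressograms \cite{Arl09}, localized bases \cite{NS17} and projection density estimators \cite{Ler12,AL16}. In Gaussian regression, Stein's unbiased risk estimate also handles Lipschitz estimators, hence convex models \cite{BZ21}. Yet many models of interest are not convex. Examples are histograms with $k$ free breakpoints, regressions on the best $k$ variables, matrices of rank $k$, trees with $k$ leaves and networks of width $k$. Least-squares estimators on such models are discontinuous in the data. Breiman \cite{Bre96} argued, from heuristics and simulations, that this instability makes the oracle much harder to approach.

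Three kinds of results are available for such estimators. First, penalties can be built from complexity bounds \cite{Mas07} or from approximating linear spaces \cite{BGH14}. The selected estimator is then compared with an upper bound on the loss of each candidate, which may be far above the loss itself. Second, hold-out arguments apply to any estimator, but they control the estimator trained on part of the sample \cite{VDL06}; see \cite{LM12} for the difficulty caused by refitting and \cite{LB24} for the limits of black-box evaluation. Third, one can add noise to the responses, as in the little bootstrap \cite{Bre92} and in covariance penalties \cite{Ye98,Efr04}. The coupled bootstrap \cite{OLT21} estimates in this way, without bias, the risk at a higher noise level. Wild refitting \cite{Wai25,HS26} gives upper bounds on the loss of a fit. To our knowledge, none of these results compares the selected estimator with the actual oracle, with a constant close to one, when the models are arbitrary.

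In this article we obtain such a comparison in Gaussian regression, and we determine its optimal accuracy. The penalized criterion lies between the loss of the estimator and the loss it would have if the noise vector were slightly dilated (Theorem~\ref{th.main}). This gives pathwise oracle inequalities for every collection of models (Theorem~\ref{th.path}), and a regret of order $(\ln M/\sqrt n)^{1/3}$ (Theorem~\ref{th.rate}). A matching lower bound holds for all selection rules, even those that know the law of the noise (Theorem~\ref{th.low}). Finally, we extend the upper bounds to cross-validation, and show that the variance of the weights has to be small.

\section{A resampling penalty for arbitrary models}\label{sec.proc}

We identify a function on the $n$ design points with a vector of $\R^n$, and write $|\cdot|$ for the Euclidean norm. We observe $N\ge2$ independent replicates $Y^{(1)},\dots,Y^{(N)}$ with law $\N(s,N\Sigma)$. Their average is
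\[ Y=s+g,\qquad g\sim\N(0,\Sigma). \]
Both $s$ and $\Sigma\neq0$ are unknown and arbitrary, so the noise may be heteroscedastic and correlated. The largest eigenvalue of $\Sigma$ is denoted by $\sigma^2$. The contrast is $\gamma(t,y)=|y-t|^2/n$, the empirical risk is $P_N\gamma(t)=N^{-1}\sum_i\gamma(t,Y^{(i)})$, and the excess loss is $\ell(s,t)=|t-s|^2/n$.

A \emph{model} is any nonempty closed subset of $\R^n$. We are given a collection $(S_m)_{m\in\M}$ of $M\ge2$ models. Let $\sh_m(y)$ be a point of $S_m$ nearest to $y$, ties being broken in any measurable way. The least-squares estimator is $\sh_m=\sh_m(Y)$.

We use weight vectors $W\in[0,\infty)^N$, independent of the data, such that $\E W_i=1$ and, almost surely,
\begin{equation}\label{eq.W}
\frac1N\sum_{i=1}^NW_i=1,\qquad \frac1N\sum_{i=1}^N(W_i-1)^2=\tau\in(0,1].
\end{equation}
For instance, $V$-fold weights have $\tau=1/(V-1)$, and training on $q\ge N/2$ replicates drawn at random gives $\tau=(N-q)/q$. Every value of $\tau$ is already available with $N=2$: take $W=(1\pm\sqrt\tau,1\mp\sqrt\tau)$ with a random sign. We write $P_N^W\gamma(t)=N^{-1}\sum_iW_i\gamma(t,Y^{(i)})$, and $\E_W$ for the expectation over $W$ alone. Set
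\[ Z_W=\frac1{N\sqrt\tau}\sum_{i=1}^N(W_i-1)Y^{(i)}. \]
Expanding the square shows that $\sh_m^W=\sh_m(Y+\sqrt\tau Z_W)$ minimizes $P_N^W\gamma$ on $S_m$.

\begin{proc}[Resampling penalization]\label{algo}\leavevmode
\begin{enumerate}
\item Choose $\tau\in(0,1]$ and weights satisfying \eqref{eq.W}. Put $C=\sqrt{1+\tau}/\tau$.
\item For each $m\in\M$, compute $\pen(m)=C\,\E_W\big[(P_N-P_N^W)\gamma(\sh_m^W)\big]$.
\item Select $\mh$ minimizing $\crit(m)=P_N\gamma(\sh_m)+\pen(m)$, and return $\sh_{\mh}$.
\end{enumerate}
\end{proc}

This is Algorithm~1 of \cite{Arl07}, with a constant slightly above the value $C_W=1/\tau$ given there. By \eqref{eq.W}, conditionally on $W$, the vector $Z_W$ has law $\N(0,\Sigma)$ and is independent of $Y$. Since $\E W_i=1$, we also have $\E_WZ_W=0$ and
\begin{equation}\label{eq.pen}
\pen(m)=\frac{2\sqrt{1+\tau}}{n\sqrt\tau}\,\E_W\ps{Z_W}{\sh_m(Y+\sqrt\tau Z_W)-s}.
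\end{equation}

\begin{remark}\leavevmode
\begin{enumerate}
\item With $N=2$, the penalty requires two additional fits per model.
\item Replicates are only used to produce $Z_W$. If $\Sigma$ is known, a single observation $Y$ is enough: simulate $Z\sim\N(0,\Sigma)$ and take $Z_W=\pm Z$ in \eqref{eq.pen}, where $s$ cancels.
\item It is suggested in \cite{Arl07} to handle exponentially large families by merging models of similar complexity. A finite union of linear spaces is a closed set, so our results cover this strategy.
\end{enumerate}
\end{remark}

\section{Main results}\label{sec.main}

Throughout, $K$ and $c$ denote positive absolute constants, whose values may change from line to line. For $\varepsilon\in(0,1]$ and $x\ge0$, the remainder term is
\[ \Delta(\varepsilon,x)=\frac{K\sigma^2(x+\ln M)}{\varepsilon\,\tau\,n}. \]
We denote by $\sh_m^{\,+}=\sh_m(s+(1+\tau)g)$ the estimator that we would obtain if the same noise vector were multiplied by $1+\tau$.

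\begin{theorem}\label{th.main}
Let $\varepsilon\in(0,1]$ and $x\ge0$. For any collection of models, with probability at least $1-e^{-x}$, all $m\in\M$ satisfy
\begin{equation}\label{eq.sand}
(1-\varepsilon)\,\ell(s,\sh_m)-\Delta(\varepsilon,x)\le\crit(m)-P_N\gamma(s)\le(1+\varepsilon)\,\ell(s,\sh_m^{\,+})+\Delta(\varepsilon,x).
\end{equation}
Consequently, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq.or+}
\ell(s,\sh_{\mh})\le(1+\varepsilon)\min_{m\in\M}\ell(s,\sh_m^{\,+})+\Delta(\varepsilon,x).
\end{equation}
\end{theorem}

The loss need not concentrate, and resampling may change the estimator completely. What is stable is the optimal value of the least-squares problem, and the loss is a slope of this value. Reading the loss from a localized supremum is an idea of Chatterjee \cite{Cha14} for convex models. The rotation in Step~3 is that of Maurey and Pisier \cite{Pis86}, stopped at a small angle.

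\begin{proof}
\emph{Step 1: the loss as a slope.} Fix $m$. For $u\in\R^n$, put $v(u)=\sh_m(s+u)-s$ and $L(u)=|v(u)|^2$. For $r\in(0,\infty]$ such that $T_r=\{v\in S_m-s:|v|\le r\}$ is nonempty, and for $\lambda>0$, define
\[ G_\lambda(u)=\max_{v\in T_r}\big\{2\ps uv-|v|^2/\lambda\big\}. \]
The maximum is attained at $v(\lambda u)$ whenever $|v(\lambda u)|\le r$. Let $\lambda<\mu$ and $\delta=1/\lambda-1/\mu$. Using the maximizer of one problem as a candidate in the other, we get
\begin{align}
G_\mu(u)-G_\lambda(u)&\ge\delta L(\lambda u)\quad\text{if }|v(\lambda u)|\le r,\label{eq.s1}\\
G_\mu(u)-G_\lambda(u)&\le\delta L(\mu u)\quad\text{if }|v(\mu u)|\le r.\label{eq.s2}
\end{align}
With $r=\infty$, this shows that $\lambda\mapsto L(\lambda u)$ is nondecreasing.

\emph{Step 2: deterministic bounds on the criterion.} Fix $W$, write $Z=Z_W$ and $\kappa=\sqrt{1+\tau}$, and set
\[ \tg=(g+\sqrt\tau Z)/\kappa,\qquad \tZ=(Z-\sqrt\tau g)/\kappa,\qquad v'=v(\kappa\tg). \]
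The vectors $\tg$ and $\tZ$ are independent with law $\N(0,\Sigma)$, and $\kappa Z=\sqrt\tau\,\tg+\tZ$. By \eqref{eq.pen}, we have $n(\crit(m)-P_N\gamma(s))=\E_W c_m^W$, where
\[ c_m^W=L(g)-2\ps g{v(g)}+2\ps{\tg}{v'}+\frac2{\sqrt\tau}\ps{\tZ}{v'}. \]
If $r^2\ge Q_-:=\max\{L(g),L(\kappa\tg)\}$, this becomes
\begin{equation}\label{eq.c}
c_m^W=G_\kappa(\tg)-G_1(g)+\frac{L(\kappa\tg)}\kappa+\frac2{\sqrt\tau}\ps{\tZ}{v'}.
\end{equation}
Define
\[ \eta_r=\max_{\lambda\in\{1,\kappa,\kappa^2\}}|G_\lambda(\tg)-G_\lambda(g)|,\qquad \err_r=\frac{11\eta_r}\tau+\frac3{\sqrt\tau}|\ps{\tZ}{v'}|. \]
The numbers $\delta_1=1-1/\kappa$ and $\delta_2=1/\kappa-1/\kappa^2$ are both at least $\tau/5$.

Suppose that $r^2\ge Q_-$. By \eqref{eq.s1} and \eqref{eq.s2},
\[ \delta_1L(g)\le G_\kappa(g)-G_1(g)\le G_\kappa(\tg)-G_1(\tg)+2\eta_r\le\delta_1L(\kappa\tg)+2\eta_r. \]
Together with \eqref{eq.c}, this gives
\begin{equation}\label{eq.low}
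L(\kappa\tg)\ge Q_--\frac{10\eta_r}\tau,\qquad c_m^W\ge\delta_1L(g)+\frac{Q_-}\kappa-\err_r.
\end{equation}
Suppose now that $r^2\ge Q_+:=\max\{L(\kappa^2g),L(\kappa\tg)\}$, which is at least $Q_-$. In the same way,
\[ \delta_2L(\kappa\tg)\le G_{\kappa^2}(\tg)-G_\kappa(\tg)\le\delta_2L(\kappa^2g)+2\eta_r. \]
Moreover $G_\kappa(g)-G_1(g)\le\delta_1L(\kappa g)\le\delta_1L(\kappa^2g)$. Since $\delta_1+1/\kappa=1$, we obtain
\begin{equation}\label{eq.up}
Q_+\le L(\kappa^2g)+\frac{10\eta_r}\tau,\qquad c_m^W\le L(\kappa^2g)+\err_r.
\end{equation}

\emph{Step 3: concentration for a fixed finite $r$.} Let $g_\theta=g\cos\theta+Z\sin\theta$. Then $\tg=g_\varphi$ with $\varphi=\arctan\sqrt\tau\le\sqrt\tau$. For each $\theta$, the derivative $\dot g_\theta$ has law $\N(0,\Sigma)$ and is independent of $g_\theta$. If $f$ is smooth and $2r$-Lipschitz, Jensen's inequality gives, for all real $t$,
\[ \E e^{t(f(\tg)-f(g))}\le\frac1\varphi\int_0^\varphi\E e^{t\varphi\ps{\nabla f(g_\theta)}{\dot g_\theta}}\,d\theta\le e^{2t^2r^2\sigma^2\tau}. \]
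By uniform approximation, this also holds for the $2r$-Lipschitz function $G_\lambda$. Hence $\eta_r\le2r\sigma\sqrt{2\tau y}$ with probability at least $1-6e^{-y}$. As $\tZ$ is independent of $v'$, we also have $|\ps{\tZ}{v'}|\le\sigma|v'|\sqrt{2y}$ with probability at least $1-2e^{-y}$. Outside an event of probability $8e^{-y}$, we therefore have
\begin{equation}\label{eq.conc}
|v'|\le r\quad\Longrightarrow\quad\err_r\le36\,r\sigma\sqrt{y/\tau}.
\end{equation}

\emph{Step 4: peeling.} Put $y_0=x+\ln(16M)$ and $r_0=288\,\sigma\sqrt{y_0/\tau}/\varepsilon$. Apply \eqref{eq.conc} to every model and every integer $j\ge0$, with $r=r_j=2^jr_0$ and $y=y_0+j$. The total probability of failure is at most $e^{-x}$. Since $\sqrt{y_0+j}\le2^j\sqrt{y_0}$, on the remaining event we have $\err_{r_j}\le\varepsilon r_j^2/8$ whenever $|v'|\le r_j$. For $Q=Q_-$ or $Q=Q_+$, the smallest $r_j$ with $r_j^2\ge Q$ then satisfies
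\[ \err_{r_j}\le\varepsilon Q/2+\varepsilon r_0^2/8. \]
Insert this in \eqref{eq.low}, and use $1/\kappa\ge\varepsilon/2$ and $Q_-\ge L(g)$. We get
\[ c_m^W\ge(1-\varepsilon/2)L(g)-\varepsilon r_0^2/8. \]
In \eqref{eq.up}, we have $Q_+\le L(\kappa^2g)+\err_{r_j}$, so that $\err_{r_j}\le\varepsilon L(\kappa^2g)+\varepsilon r_0^2/4$. Hence
\[ c_m^W\le(1+\varepsilon)L(\kappa^2g)+\varepsilon r_0^2/4. \]

\emph{Step 5: averaging over the weights.} Write $L_m$ for the function $L$ of model $m$, and let
\[ X_W=\max_{m}\max\big\{(1-\varepsilon)L_m(g)-c_m^W,\;c_m^W-(1+\varepsilon)L_m(\kappa^2g)\big\}. \]
We have shown that $\mathbb P(X_W>b(x+\ln M)\mid W)\le e^{-x}$ for all $x\ge0$, with $b=K\sigma^2/(\varepsilon\tau)$. Thus $\E\exp(X_W/(2b))\le2\sqrt M$. By Jensen's inequality, the same bound holds with $\E_WX_W$ in place of $X_W$. Markov's inequality gives $\E_WX_W\le b(2x+3\ln M)$ with probability at least $1-e^{-x}$, which proves \eqref{eq.sand}. Finally, \eqref{eq.or+} follows from \eqref{eq.sand}, applied with $\varepsilon/3$, and the definition of $\mh$.
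\end{proof}

By \eqref{eq.or+}, any risk bound for a candidate at the noise level $(1+\tau)\sigma$ transfers to $\sh_{\mh}$. We now replace $\sh_m^{\,+}$ by $\sh_m$. This cannot be done for all the models at once, because the loss of some model may jump between the two noise levels. It is enough to do it for the oracle loss, which is a single monotone function of the noise level.

\begin{theorem}\label{th.path}
Let $\varepsilon\in(0,1]$ and $x\ge0$. For any collection of models, the pathwise oracle inequality
\begin{equation}\label{eq.or}
\ell(s,\sh_{\mh})\le(1+\varepsilon)\min_{m\in\M}\ell(s,\sh_m)+\Delta(\varepsilon,x)
\end{equation}
fails with probability at most $e^{-x}+K\tau\sqrt n\ln(2n)/\varepsilon$.

Moreover, let $p(\lambda)$ be the probability that \eqref{eq.or} fails when the covariance of $Y$ is $\lambda^2\Sigma$. Then
\[ \int_1^2p(\lambda)\,d\lambda\le e^{-x}+K\tau\ln(2n)/\varepsilon. \]
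\end{theorem}

\begin{proof}
Let $\Lambda(u)=\min_mL_m(u)$. By Step~1 above, $\lambda\mapsto\Lambda(\lambda u)$ is nondecreasing. For each model, $|v(u)-u|\le|v(0)-u|$, so that $|v(0)|\le|v(u)|\le|v(0)|+2|u|$. Hence
\begin{equation}\label{eq.Lam}
\Lambda(0)\le\Lambda(u)\le2\Lambda(0)+8|u|^2.
\end{equation}
Write $g=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. Let $f$ be measurable with polynomial growth. Differentiating the density of $\lambda\xi$ gives
\[ \frac d{d\lambda}\E f(\lambda g)=\lambda^{-1}\E\big[(|\xi|^2-n)f(\lambda g)\big]. \]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.dil}
\E\big[f((1+\tau)g)-f(g)\big]\le\tau\sqrt{2n}\,\sup_{1\le\lambda\le2}\big(\E f(\lambda g)^2\big)^{1/2}.
\end{equation}

Take $f(u)=\ln[(\Lambda(u)+\sigma^2)/(\Lambda(0)+\sigma^2)]$. By \eqref{eq.Lam}, we have $0\le f(\lambda g)\le\ln(2+8\lambda^2|\xi|^2)$. For $\lambda\le4$, the $L^2$ norm of this bound is at most $K\ln(2n)$. The difference in \eqref{eq.dil} is nonnegative, so Markov's inequality shows that
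\[ \Lambda((1+\tau)g)\le(1+\varepsilon)\Lambda(g)+\varepsilon\sigma^2 \]
outside an event of probability $K\tau\sqrt n\ln(2n)/\varepsilon$. Combining this with \eqref{eq.or+}, and replacing $\varepsilon$ by $\varepsilon/3$, proves the first claim. The second one is proved in the same way, with \eqref{eq.dil} replaced by
\[ \int_1^2\E\big[f((1+\tau)\lambda g)-f(\lambda g)\big]\frac{d\lambda}\lambda\le\int_2^{2(1+\tau)}\E f(\lambda g)\frac{d\lambda}\lambda\le K\tau\ln(2n).\qedhere \]
\end{proof}

Suppose that $M$ is polynomial in $n$, and take $\varepsilon=1/\ln n$ and $x=\ln n$. With $\tau=(\ln n)^{-3}$, inequality \eqref{eq.or} has a constant tending to one and a remainder of order $\sigma^2(\ln n)^5/n$. It holds with probability tending to one, outside a set of noise levels of vanishing measure. With $\tau=n^{-1/2}(\ln n)^{-3}$, it holds at \emph{every} noise level, with a remainder of order $\sigma^2(\ln n)^5/\sqrt n$. In both cases, Algorithm~\ref{algo} is asymptotically optimal as soon as the oracle loss dominates the remainder. This applies to the choice of $k$ in each example of the introduction, after taking closures if necessary.

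Balancing the error terms gives the following bound on the regret. Only one of the models has to be at a bounded distance from $s$.

\begin{theorem}\label{th.rate}
Assume that $M\le e^{\sqrt n}$, and that $\ell(s,t)\le A^2$ for some $t\in\bigcup_mS_m$. Take $\tau=(\ln M)^{1/3}n^{-2/3}$ in Algorithm~\ref{algo}. Then
\[ \E\Big[\ell(s,\sh_{\mh})-\min_{m\in\M}\ell(s,\sh_m)\Big]\le K(A^2+\sigma^2)\Big(\frac{\ln M}{\sqrt n}\Big)^{1/3}. \]
\end{theorem}

\begin{proof}
By \eqref{eq.Lam}, the $L^2$ norm of $\Lambda(\lambda g)/n$ is at most $K(A^2+\sigma^2)$ for $\lambda\le2$. Integrate \eqref{eq.or+} with respect to $x$, and apply \eqref{eq.dil} to $f=\Lambda/n$. The expected regret is then at most
\[ K(A^2+\sigma^2)(\varepsilon+\tau\sqrt n)+\frac{K\sigma^2\ln M}{\varepsilon\tau n}. \]
Take $\varepsilon=\tau\sqrt n=(\ln M/\sqrt n)^{1/3}$.
\end{proof}

\section{A matching lower bound}\label{sec.low}

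For linear models and a known variance, Mallows' $C_p$ has a regret of order at most $\sqrt{\ln M/n}$ in the setting of Theorem~\ref{th.rate}. The much slower rate obtained above is nevertheless the right one for arbitrary models.

\begin{theorem}\label{th.low}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n\le M\le e^{\sqrt n}$, $N\ge1$ and $\Sigma=I_n$. There exists a collection of at most $M$ compact models, contained in the ball $\{|t|\le65\sqrt n\}$, such that every selection rule $\mh$, possibly randomized, satisfies
\[ \sup_{|s|\le\sqrt n}\mathbb P_s\bigg(\ell(s,\sh_{\mh})-\min_m\ell(s,\sh_m)\ge c\Big(\frac{\ln M}{\sqrt n}\Big)^{1/3}\bigg)\ge c. \]
\end{theorem}

By Theorems~\ref{th.rate} and~\ref{th.low}, the minimax regret is of order $(\ln M/\sqrt n)^{1/3}$, with no logarithmic gap. In particular, a vanishing regret can be guaranteed for all bounded collections of size $M$ if and only if $\ln M=o(\sqrt n)$.

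Let us describe the construction first. The signal consists of many blocks. A block may carry a word of a random spherical code \cite{Sha59}, whose rate equals the capacity of the Gaussian channel. With constant probability, some true word falls in a narrow window just below the decoding threshold. No rule can recognize this word, by the likelihood-ratio argument of \cite{VH94}. It is nevertheless the best word of its group, so the least-squares estimator on that group finds it. We then add points to each model, so that the loss is small only when the best word lies in the window. This prevents a rule from using the words that are easy to decode.

\begin{proof}
All statements below hold for $n$ large, uniformly in $M$. The residuals $Y^{(i)}-Y$ are independent of $Y$ and their law does not depend on $s$. We may therefore treat $\mh$ as a randomized function of $Y$.

Let $q_D(\rho)$ be the probability that the first coordinate of a uniform point on the unit sphere of $\R^D$ exceeds $\rho$. This coordinate has density $c_D(1-x^2)^{(D-3)/2}$, with $c_D\le\sqrt D$. For $D$ large, it follows that
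\begin{align}
q_D(\rho)&\le(1-\rho^2)^{(D-1)/2}&&\text{for }1/2\le\rho\le1,\label{eq.cap1}\\
q_D(\rho+\eta)&\le e^{-(D-3)\rho\eta}\,q_D(\rho)&&\text{for }\rho,\eta\ge0.\label{eq.cap2}
\end{align}
For \eqref{eq.cap1}, insert the factor $2x\ge1$ and integrate. For \eqref{eq.cap2}, use $1-(x+\eta)^2\le(1-x^2)e^{-2x\eta}$.

\medskip\emph{Step 1: parameters and prior.} Let $w$ be the largest even integer below $(n\ln M/100)^{2/3}$, and put
\[ \alpha=\sqrt{w/n},\qquad\beta=\alpha^2\sqrt w=\alpha^3\sqrt n,\qquad d=\lfloor n/3\rfloor,\qquad B=\lfloor d/w\rfloor. \]
Then $\beta\le(\ln M)/100$ and $\beta\sim(\ln M)/100\to\infty$. We also have $n^{-1/6}\le\alpha\le1/4$ and $1/4\le B\alpha^2\le1$. It is enough to obtain a regret of at least $\alpha/3$ with probability at least $c$.

Choose mutually orthogonal subspaces $E_1,\dots,E_B$ of dimension $w$, and $F,F'$ of dimension $d$. Subscripts $j$, $F$ and $F'$ denote the corresponding projections. In each $E_j$, draw $2^{w/2}$ independent uniform unit vectors, called \emph{words}. Split them by their indices into $\lceil e^{10\beta}\rceil$ nonempty \emph{groups}, each of size at most $2^{w/2+1}e^{-10\beta}$.

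The signal is $s=\sum_js_j$, with independent blocks. With probability $1/2$, the block $s_j$ is a standard Gaussian vector of $E_j$. Otherwise $s_j=\sqrt w\,u$, where $u$ is a word of $E_j$ chosen uniformly. This word is then called \emph{true}. All other words are \emph{false}. For a word $u\in E_j$, define its score
\[ h(u)=\ps u{Y_j}-|Y_j|/\sqrt2. \]
The ratio of the densities of $\N(\sqrt wu,I_w)$ and $\N(0,2I_w)$ at $Y_j$ equals
\[ 2^{w/2}\exp\Big(\sqrt w\,h(u)-\tfrac14\big(|Y_j|-\sqrt{2w}\big)^2\Big). \]
By Bayes' formula, keeping only the Gaussian component in the denominator,
\begin{equation}\label{eq.post}
h(u)\le-\alpha^2\quad\Longrightarrow\quad\mathbb P(u\text{ is true}\mid Y,\text{ words})\le e^{-\beta}.
\end{equation}

\medskip\emph{Step 2: padding sets.} We need to prescribe the norms of the points of a model, without adding noise to the comparison between them. We claim that there are finite sets $\mathcal P_b\subset\{t'\in F':|t'|^2=b\}$, indexed by the integers $b\in[2n,5000n]$, such that with probability $1-o(1)$,
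\begin{equation}\label{eq.pad}
0\le\max_{t'\in\mathcal P_b}\ps{t'}Y-\sqrt n\,|Y_{F'}|\le(\ln n)^3\qquad\text{for all }b.
\end{equation}
Indeed, put $\rho=\sqrt{n/b}$ and $\eta=(\ln n)^2/n$, and draw $\lceil n/q_d(\rho)\rceil$ independent uniform points on the sphere of radius $\sqrt b$ in $F'$. Consider the largest cosine of their angles with $Y_{F'}$. It is below $\rho$ with probability at most $e^{-n}$. By \eqref{eq.cap2}, it exceeds $\rho+\eta$ with probability at most $(n+1)e^{-(d-3)\rho\eta}=o(n^{-2})$. Moreover, $Y_{F'}$ is standard Gaussian, so $|Y_{F'}|\le\sqrt n$ with probability $1-o(1)$. A union bound and Fubini's theorem give a deterministic choice of the sets.

\medskip\emph{Step 3: the models.} A model is indexed by a block $j$, a group $\Gamma$ of words of $E_j$, and an integer \emph{level} $k\in[0,4/\alpha]$. The number of models is at most $10e^{10\beta}\alpha^{-3}\le\sqrt n\,M^{1/10}\le M$. Set
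\[ r_k=\sqrt d-k\alpha/4,\qquad p_k=4000n-12\alpha nk. \]
Note that $\sqrt n/2\le r_k\le\sqrt n$. There are five \emph{types} $(\iota,\varrho)$. One is the \emph{open} type $(0,0)$. The four others have $\iota\in\{-1,1\}$ and $\varrho\in\{12\alpha\sqrt n,\,60\sqrt n\}$. Given a type, a word $u\in\Gamma$ and unit vectors $a\in E_j$, $a'\in F$, define a vector and its \emph{price} by
\[ t=\sqrt n\Big((1+\iota)u+(1-\iota)\frac a{\sqrt2}\Big)+\varrho a',\qquad p=p_k-8\iota\alpha^2\sqrt n+2\varrho r_k. \]
In all cases, $p\le4200n$ and $p-|t|^2\ge300n$. The model $S_{j,\Gamma,k}$ consists of all sums $t+t'$, where $t'\in\mathcal P_b$ and the integer $b$ satisfies $\big|\,|t|^2+b-p\,\big|\le1$. It is compact and lies in the ball of radius $65\sqrt n$.

For each model, choose measurably such a representation of the least-squares estimator $\sh$. This estimator maximizes $\ps\cdot Y-|\cdot|^2/2$. Hence, under \eqref{eq.pad}, its parameters $(\iota,\varrho,u,a,a')$ maximize $\ps tY-p/2$ up to an error
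\[ \zeta=(\ln n)^3+1=o(\alpha^2\sqrt n). \]
Put $H=\max_{u\in\Gamma}h(u)$ and $R=|Y_F|$. For a given type, the maximum of $\ps tY-p/2$ over $(u,a,a')$ is the sum of a term that does not depend on the type and of
\begin{equation}\label{eq.type}
\iota\sqrt n\,(H+4\alpha^2)+\varrho\,(R-r_k).
\end{equation}

\medskip\emph{Step 4: an event of constant probability.} Let $\Omega$ be the event on which \eqref{eq.pad} and the following three properties hold.
\begin{enumerate}
\item[(a)] For every $j$, both $|s_j|/\sqrt w$ and $\ps{s_j}{Y_j}/(|Y_j|\sqrt{w/2})$ belong to $[0.99,1.01]$, and $|Y_j|\ge\sqrt w$. Every false word $u\in E_j$ satisfies $\ps u{s_j}\le\frac34|s_j|$.
\item[(b)] Some level $k^\star$ satisfies $\alpha/12\le r_{k^\star}-R\le\alpha/6$.
\item[(c)] Some true word $u^\star$ satisfies $|h(u^\star)+4\alpha^2|\le\alpha^2/2$, and all the other words of its group have a score below $-5\alpha^2$.
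\end{enumerate}
We claim that $\mathbb P(\Omega)\ge c$, the probability being over the words, the signal and the noise.

The first part of (a) has probability $1-o(1)$ by Gaussian concentration, since $w\ge n^{2/3}$. False words are independent of $s_j$. By \eqref{eq.cap1}, the second part thus fails with probability at most $B\,2^{w/2}(7/16)^{(w-1)/2}=o(1)$.

Property (b) asks $R$ to lie in a subset of $[\sqrt d-2,\sqrt d]$ of measure at least $1/3$. The density of the $\chi_d$ distribution is bounded below on this interval, so (b) has probability at least $c$.

For (c), fix a block $j$ and condition on $s_j=\sqrt wu$. Let $g_1=\ps ug$, and let $\chi$ be the norm of the part of $g_j$ orthogonal to $u$. These variables are independent, and
\[ h(u)=\sqrt w+g_1-\sqrt{\big((\sqrt w+g_1)^2+\chi^2\big)/2}. \]
As a function of $g_1$, this vanishes at $\chi-\sqrt w$, and its derivative lies in $[1/4,2]$. With probability at least $c$, we have $|\chi-\sqrt w|\le1$. In that case, the values of $g_1$ for which $|h(u)+4\alpha^2|\le\alpha^2/2$ form a subinterval of $[-3,3]$ of length at least $\alpha^2/2$. So, with probability at least $c\alpha^2$, the score of $u$ is as required and $|Y_j|\ge\sqrt w$.

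Given such a $Y_j$, another word has a score of at least $-5\alpha^2$ with probability at most
\[ q_w\Big(\frac1{\sqrt2}-\frac{5\beta}w\Big)\le\Big(\frac12+\frac{5\sqrt2\,\beta}w\Big)^{(w-1)/2}\le2^{1-w/2}e^{8\beta}. \]
Summing over the group gives $4e^{-2\beta}=o(1)$. Each block therefore provides a word $u^\star$ with probability at least $c\alpha^2$. The blocks are independent and $B\alpha^2\ge1/4$, so (c) has probability at least $c$. Finally, (b) and (c) are independent, which proves the claim.

\medskip\emph{Step 5: the losses on $\Omega$.} For the estimator $\sh$ of a model $(j,\Gamma,k)$, put $D=|\sh-s|^2-|s|^2$. This differs from $p-2\ps ts$ by at most $1$. By (a), we have $|\ps ts|\le2\sqrt n|s_j|\le2.02\,\alpha n$. Hence
\begin{equation}\label{eq.D}
D\ge p_k+2\varrho r_k-5\alpha n.
\end{equation}
We first show that $D\ge p_{k^\star}+7\alpha n$, unless $k=k^\star$ and the type is open.
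\begin{itemize}
\item If $k<k^\star$, then $p_k\ge p_{k^\star}+12\alpha n$.
\item If $k=k^\star$ and the type is not open, then $2\varrho r_k\ge12\alpha n$.
\item If $k>k^\star$, then $R-r_k\ge\alpha/12$. In \eqref{eq.type}, the best type with $\varrho=60\sqrt n$ exceeds every type with a smaller $\varrho$ by at least $4\alpha\sqrt n>\zeta$. The estimator therefore has $\varrho=60\sqrt n$, and $p_k+2\varrho r_k\ge p_{k^\star}-48n+60n$.
\end{itemize}
In each case, \eqref{eq.D} gives the announced bound.

Now let $k=k^\star$. By (b) and \eqref{eq.type}, the advantage of the open type over the best other type lies in the interval
\begin{equation}\label{eq.adv}
\big[\,\sqrt n\,(\alpha^2-|H+4\alpha^2|),\ \sqrt n\,(2\alpha^2-|H+4\alpha^2|)\,\big].
\end{equation}
Suppose that the estimator is open, with parameters $u$ and $a$. The advantage is then at least $-\zeta$, so that
\begin{equation}\label{eq.h}
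h(u)\le H\le-\alpha^2.
\end{equation}
Near-optimality also gives $h(u)\ge H-\zeta/\sqrt n$ and $\ps a{Y_j}\ge|Y_j|-\sqrt2\,\zeta/\sqrt n$. The last inequality implies that $a$ is at distance $o(1)$ from $Y_j/|Y_j|$. By (a),
\[ \big|D-p_{k^\star}+2\sqrt n\,\ps u{s_j}+\alpha n\big|\le0.02\,\alpha n. \]
Consequently,
\[ D\le p_{k^\star}-2.98\,\alpha n\ \text{ if $u$ is true},\qquad D\ge p_{k^\star}-2.54\,\alpha n\ \text{ if $u$ is false}. \]

Consider the model of level $k^\star$ built on the group of $u^\star$. By (c) and \eqref{eq.adv}, the advantage of the open type is at least $\alpha^2\sqrt n/2>\zeta$, so its estimator is open. Its word is $u^\star$, because every other score in the group is smaller by at least $\alpha^2/2>\zeta/\sqrt n$. The oracle therefore has $D\le p_{k^\star}-2.98\,\alpha n$.

\medskip\emph{Step 6: conclusion.} On $\Omega$, the regret of $\mh$ is at least $\alpha/3$, unless the word $u$ of the selected estimator is true and satisfies \eqref{eq.h}. This word is a function of $Y$, of the words and of the independent randomization. By \eqref{eq.post}, the exception has probability at most $e^{-\beta}=o(1)$, whatever the words.

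The event $\Omega$ does not depend on the rule. We fix a realization of the words for which its conditional probability is at least $c$, and this defines the collection of models. On $\Omega$, we have $|s|^2\le1.03\,Bw\le n$. So, for every rule, the event that $|s|\le\sqrt n$ and the regret is at least $\alpha/3$ has probability at least $c-o(1)$ under the prior. The supremum over $s$ is at least as large.
\end{proof}

\section{Links with cross-validation}\label{sec.cv}

With hold-out or $V$-fold weights, the average of the replicates left out is $Y-Z_W/\sqrt\tau$. Up to a term that does not depend on $m$, the cross-validation criterion is therefore
\[ \crit_{\mathrm{CV}}(m)=\frac1n\,\E_W\big|\sh_m(Y+\sqrt\tau Z_W)-(Y-Z_W/\sqrt\tau)\big|^2. \]
This formula makes sense for all weights satisfying \eqref{eq.W}. With a simulated $Z_W$, it is the coupled bootstrap of \cite{OLT21}. The next result shows that refitting on the whole sample is safe for least squares on arbitrary models.

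\begin{proposition}
Inequality \eqref{eq.or+} and Theorems~\ref{th.path} and~\ref{th.rate} hold for $\sh_{\mh}$ when $\mh$ minimizes $\crit_{\mathrm{CV}}$.
\end{proposition}

\begin{proof}
We use the notation of the proof of Theorem~\ref{th.main}. Since $Y-Z/\sqrt\tau=s-\kappa\tZ/\sqrt\tau$, the quantity $n\crit_{\mathrm{CV}}(m)$ equals, up to a term independent of $m$, the average over $W$ of
\[ L(\kappa\tg)+\frac{2\kappa}{\sqrt\tau}\ps{\tZ}{v'}. \]
We have $2\kappa\le3$ and $Q_-\ge\delta_1L(g)+Q_-/\kappa$. By the first inequalities of \eqref{eq.low} and \eqref{eq.up}, this variable thus satisfies the two bounds stated there for $c_m^W$. The rest of the proofs is unchanged.
\end{proof}

For histograms, resampling penalties are asymptotically optimal with weights of constant variance \cite{Arl07}. This is no longer true for arbitrary models, and the term $\tau\sqrt n$ in our bounds cannot be removed.

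\begin{proposition}\label{prop.tau}
Let $s=0$, $\Sigma=I_n$, $S_1=\{0\}\cup\{t:|t|=2\sqrt n\}$ and $S_2=\{t_0\}$, where $|t_0|^2=n$. Suppose that $n\tau\to\infty$. For $n$ large, with probability at least $c\min(1,\tau\sqrt n)$, the oracle has loss $0$ and Algorithm~\ref{algo} has loss $1$.
\end{proposition}

\begin{proof}
The event $(1-\tau/2)n\le|g|^2<n$ has probability at least $c\min(1,\tau\sqrt n)$. Fix such a $g$; the estimates below are uniform in $g$ and $W$. We have $\sh_1=0$ and $\E_Wc_2^W=n-2\ps g{t_0}\le3n$.

Let $y=g+\sqrt\tau Z_W$. Since $n\tau\to\infty$,
\[ |y|^2=|g|^2+\tau n(1+o_P(1)),\qquad\ps{Z_W}y=\sqrt\tau\,n(1+o_P(1)). \]
With probability tending to one, we thus have $|y|^2>n$ and $\sh_1(y)=2\sqrt n\,y/|y|$. It follows that $c_1^W=2\kappa\tau^{-1/2}\ps{Z_W}{\sh_1(y)}\ge(4-o_P(1))n$.

In all cases, $\sh_1(y)=\lambda y$ for some $\lambda\in[0,2]$. Hence $c_1^W\ge-4\kappa\tau^{-1/2}|\ps{Z_W}g|$, and the expectation of this bound is $O(\sqrt{n/\tau})=o(n)$. Therefore $\E[(3.5n-c_1^W)_+\mid g]=o(n)$. By Jensen's and Markov's inequalities, $\E_Wc_1^W>3n$ with probability tending to one, and the second model is selected.
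\end{proof}

\subsection*{On the choice of the weights}

The weights enter our bounds only through their variance $\tau$, which plays the role of the fraction of data left out. The regret is at most of order
\[ \tau\sqrt n+\sqrt{\frac{\ln M}{\tau n}} \]
when both terms are below one. The second term is the usual validation error. The first one comes from the models whose estimator changes regime under resampling. By Proposition~\ref{prop.tau}, $V$-fold penalties with $V=O(\sqrt n)$ have a regret that does not vanish in the worst case. The choice of Theorem~\ref{th.rate} corresponds to $V\approx n^{2/3}(\ln M)^{-1/3}$. It does not require that many fits, since two-fold weights shrunk towards $1$ give the same guarantee.

Three restrictions remain. The noise is Gaussian, the loss is measured at the design points, and the estimators are exact least-squares minimizers. Theorem~\ref{th.low} applies a fortiori to any larger class of estimators, but we do not know whether its rate can still be attained for arbitrary ones.

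\end{document}
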